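\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bK}{\bar{K}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\hK}{\hat{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A short proof of the high probability $O(1/T)$ rate \\
  of stochastic gradient descent for strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \citet{zhu13} showed that stochastic gradient descent (SGD), with the
  $t$-th iterate weighted in proportion to $t$, converges at rate
  $O(\kappa/T)$ with high probability on smooth strongly convex
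  functions. We give a short proof, with slightly smaller constants,
  in which the weighted sum of the optimality gaps bounds its own error
  terms. The only probabilistic tools are Hoeffding's lemma and one
  application of Markov's inequality.
\end{abstract}

\section{Introduction}
The problem is to minimize a differentiable function $f$, with gradient
$g$, over a nonempty compact convex set $\calX\subset\mathbb{R}^d$ of
diameter at most $D$, when only noisy gradients are available. We work
under the assumptions of \citet{zhu13}. There are constants
$L\geq\mu>0$ such that, for all $x,y\in\calX$,
\begin{equation*}
  \|g(x)-g(y)\|\leq L\|x-y\|, \qquad
  f(y)\geq f(x)+\ip{g(x)}{y-x}+\frac{\mu}{2}\|y-x\|^2 .
\end{equation*}
A query at $x$ with a random sample $\xi$ returns a vector $G(x,\xi)$
that satisfies, for some constant $Q>0$,
\begin{equation*}
  \E_\xi\, G(x,\xi)=g(x), \qquad \|G(x,\xi)-g(x)\|\leq Q .
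\end{equation*}
The norm is Euclidean, as the proof in that paper also requires. The
condition number is $\kappa=L/\mu$.

This note reproves the main result, Theorem~1, of \citet{zhu13}, for the
same algorithm and step sizes, and with no restriction relating $T$,
$\kappa$ and the confidence level. The other results of that paper,
including the one on an accelerated method, are not treated here.

\subsection*{Notation}
The minimizer of $f$ on $\calX$ is $x_*$. The samples
$\xi_1,\dots,\xi_T$ are independent, and $\E_{t-1}$ is expectation given
$\xi_1,\dots,\xi_{t-1}$. The symbol $\sum_t$ stands for $\sum_{t=1}^T$.

\section{Stochastic gradient descent algorithm}
\begin{algorithm}[ht]
  \caption{SGD with a running average}
  \label{alg:sgd}
  \begin{algorithmic}[1]
    \STATE Start from $\bx_0=x_0\in\calX$.
    \FOR{$t=1,\dots,T$}
    \STATE $\hat g_t=G(x_{t-1},\xi_t)$
    \STATE $x_t=\argmin_{x\in\calX}\bigl\{\ip{\hat g_t}{x}
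      +\frac{1}{2\gamma_t}\|x-x_{t-1}\|^2\bigr\}$
    \STATE $\bx_t=(1-\alpha_t)\bx_{t-1}+\alpha_t x_t$
    \ENDFOR
    \STATE Return $\bx_T$.
  \end{algorithmic}
\end{algorithm}

With $\alpha_t=2/(t+1)$, Algorithm~\ref{alg:sgd} returns
$\bx_T=\frac{2}{T(T+1)}\sum_t t\,x_t$. By convexity, the task is
therefore to show that $S\approx\sum_t t\,(f(x_t)-f(x_*))$ is of order
$T$. Here is the idea, informally. The usual telescoping bounds $S$ by a
term of order $T$ plus a martingale. The variance of the martingale is
at most of order $\sum_t t^2\|x_{t-1}-x_*\|^2$, which is $O(TS)$ by
strong convexity. So we expect $S\lesssim T+\sqrt{TS}$, which forces
$S=O(T)$. No rate for an individual iterate is needed.

\begin{thm}
  \label{thm:main}
  Run Algorithm~\ref{alg:sgd} with $\alpha_t=\frac{2}{t+1}$ and
  $\gamma_t=\frac{2}{\mu(t+2\kappa)}$. For every $T\geq1$ and $\theta>0$,
  \begin{equation*}
    \Pr\bigl\{f(\bx_T)-f(x_*)\geq
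    \bK(T)+\sqrt{2\theta}\,\tK(T)+\theta\hK(T)\bigr\}\leq e^{-\theta},
  \end{equation*}
  where
  \begin{equation*}
    \bK(T):=\frac{D^2L}{T}+\frac{2\kappa Q^2}{LT},\qquad
    \tK(T):=\frac{2\sqrt2\,\kappa DQ}{T^{3/2}}
            +\frac{2\sqrt2\,\kappa Q^2}{LT},\qquad
    \hK(T):=\frac{8\kappa Q^2}{LT}.
  \end{equation*}
\end{thm}

This implies Theorem~1 of \citet{zhu13}, which has the same $\bK(T)$
and, in place of $\tK(T)$ and $\hK(T)$, the larger quantities
\begin{equation*}
  \frac{4DQ(\kappa+1)}{T^{3/2}}+\frac{2\sqrt2\,\kappa Q^2}{LT}
  +\frac{4\sqrt2\,\kappa^{3/2}Q^2\sqrt{1+\ln T}}{LT^{3/2}}
  \qquad\text{and}\qquad \frac{10\kappa Q^2}{LT}.
\end{equation*}

\begin{remark}
  The two closest proofs control the variance through a recursion for
  $\|x_t-x_*\|^2$. \citet{zhu13} feeds the recursion into a backward
  induction on moment generating functions, with five auxiliary
  sequences that must satisfy seven inequalities. The simplest earlier
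  proof we know for these weights is that of \citet{hlr19}, for
  Lipschitz objectives, with step sizes $2/(\mu(t+1))$ and unspecified
  constants. It unrolls the recursion as in \citet{rss12}, estimates the
  resulting double sums, and invokes the generalized Freedman inequality
  of \citet{hlpr19}. The proof below needs no distance recursion, no
  auxiliary sequences and no Freedman-type inequality.

  Among later approaches, \citet{liu23} absorb the variance in the
  convex case by an auxiliary sequence of weights. \citet{albj26} obtain
  observable time-uniform bounds for the weighted average by way of a
  separate bound on the distances. \citet{zhm26} obtain a short analysis
  by changing to a batched algorithm, with logarithmic factors in the
  rate.
\end{remark}

\begin{remark}
  Several ingredients are borrowed. The weights and the telescoping
  appear, in expectation, in \citet{lsb12}. Bounding the variance by the
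  cumulative gap and then solving for that gap is the idea of
  \citet{kt08}, who used equal weights and obtained $O(\ln(T)/T)$. See
  also \citet{hzc22} for cancelling the variance term of a martingale
  inequality against curvature. What this note adds is the observation
  that one sum, $\sum_t(2t-1)\|x_{t-1}-x_*\|^2$, controls both the
  variance under weights $t$ and the remainder that the telescoping
  leaves with the present step sizes. The second use is what preserves
  the constants.
\end{remark}

\section{Proofs}
Lemmas~\ref{lem:prob} and~\ref{lem:step} are standard, and we prove them
for completeness. The theorem follows by summing the second and applying
the first once.

\begin{lem}
  \label{lem:prob}
  Let $Y_t$ be a function of $\xi_1,\dots,\xi_t$ and $v_t$ a bounded
  function of $\xi_1,\dots,\xi_{t-1}$, with $\E_{t-1}Y_t=0$ and
  $Y_t^2\leq v_t$. For constants $\lambda,\theta>0$, with probability at
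  least $1-e^{-\theta}$,
  \begin{equation*}
    \sum_t Y_t<\frac{\lambda}{2}\sum_t v_t+\frac{\theta}{\lambda}.
  \end{equation*}
\end{lem}
\begin{proof}
  Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) gives
  $\E_{t-1}\exp(\lambda Y_t-\lambda^2v_t/2)\leq1$. By the tower
  property, $\exp\bigl(\sum_t(\lambda Y_t-\lambda^2v_t/2)\bigr)$ has mean
  at most $1$. By Markov's inequality, it is at least $e^{\theta}$ with
  probability at most $e^{-\theta}$.
\end{proof}

From now on, write
\begin{equation*}
  \Delta_t=f(x_t)-f(x_*),\quad A_t=\|x_t-x_*\|^2,\quad
  \delta_t=\hat g_t-g(x_{t-1}),\quad Z_t=\ip{\delta_t}{x_*-x_{t-1}}.
\end{equation*}
The assumptions give $A_t\leq D^2$, $\E_{t-1}Z_t=0$ and
$Z_t^2\leq Q^2A_{t-1}$. Strong convexity and the optimality of $x_*$
give $\Delta_t\geq\mu A_t/2$. The next lemma is the one-step estimate of
\citet{lan12}, in the strongly convex form used by \citet{zhu13}.

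\begin{lem}
  \label{lem:step}
  With the step sizes of Theorem~\ref{thm:main},
  \begin{equation*}
    \Delta_t\leq\frac{\mu}{4}
    \bigl[(t+2\kappa-2)A_{t-1}-(t+2\kappa)A_t\bigr]
    +Z_t+\frac{Q^2}{\mu t}.
  \end{equation*}
\end{lem}
\begin{proof}
  Put $u=x_t-x_{t-1}$, and note that
  $\frac{1}{2\gamma_t}=\frac{\mu(t+2\kappa)}{4}=\frac L2+\frac{\mu t}{4}$.
  Then
  \begin{align}
    \Delta_t
    &\leq\ip{g(x_{t-1})}{x_t-x_*}+\frac L2\|u\|^2-\frac\mu2A_{t-1}
      \label{eq:step1}\\
    &=\ip{\hat g_t}{x_t-x_*}+\frac L2\|u\|^2-\frac\mu2A_{t-1}
      +Z_t-\ip{\delta_t}{u}\nonumber\\
    &\leq\frac{A_{t-1}-A_t}{2\gamma_t}-\frac\mu2A_{t-1}
      +Z_t+Q\|u\|-\frac{\mu t}{4}\|u\|^2 .\label{eq:step2}
  \end{align}
  Eq.~\eqref{eq:step1} adds the smoothness bound on $f(x_t)-f(x_{t-1})$
  to the strong convexity bound on $f(x_{t-1})-f(x_*)$.
  Eq.~\eqref{eq:step2} uses the optimality condition for $x_t$, namely
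  $\gamma_t\ip{\hat g_t}{x_t-x_*}\leq\ip{u}{x_*-x_t}
  =\frac12(A_{t-1}-A_t-\|u\|^2)$. Finally,
  $Qr-\mu tr^2/4\leq Q^2/(\mu t)$ for every real $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $b=LD/\sqrt\mu$ and $q=Q\sqrt{(T+1)/\mu}$, and define
  \begin{equation*}
    H=\sum_t A_{t-1},\qquad M=\sum_t tZ_t,\qquad
    S=\sum_t t\Delta_t+\frac{\mu}{4}H .
  \end{equation*}
  Multiply the inequality of Lemma~\ref{lem:step} by $t$ and sum. Since
  $t(t+2\kappa-2)=(t-1)(t-1+2\kappa)+(2\kappa-1)$, the terms
  $t(t+2\kappa)A_t$ telescope, and we get
  \begin{equation}
    \label{eq:sum}
    S\leq\frac L2H+q^2+M .
  \end{equation}

  We bound $H$ and $M$ in terms of $S$. From $\Delta_t\geq\mu A_t/2$ we
  have $\sum_t(2t-1)A_{t-1}\leq\sum_t2tA_t+H\leq4S/\mu$. Hence
  \begin{align}
    H^2=\sum_tA_{t-1}\Bigl(A_{t-1}+2\sum_{\tau=1}^{t-1}A_{\tau-1}\Bigr)
    &\leq D^2\sum_t(2t-1)A_{t-1}\leq\frac{4D^2S}{\mu},
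      \label{eq:H}\\
    \sum_tQ^2t^2A_{t-1}
    &\leq\frac{Q^2(T+1)}{2}\sum_t(2t-1)A_{t-1}\leq2q^2S .
      \label{eq:V}
  \end{align}
  Eq.~\eqref{eq:H} uses $A_\tau\leq D^2$, and Eq.~\eqref{eq:V} uses
  $2t^2\leq(t+1)(2t-1)$.

  Set $R=b+q+2q\sqrt\theta$. Apply Lemma~\ref{lem:prob} with $Y_t=tZ_t$,
  $v_t=Q^2t^2A_{t-1}$ and the constant $\lambda=\sqrt\theta/(qR)$. By
  Eq.~\eqref{eq:V}, with probability at least $1-e^{-\theta}$,
  \begin{equation}
    \label{eq:M}
    M<q\sqrt\theta\,(S/R+R).
  \end{equation}
  On this event, Eqs.~\eqref{eq:sum} and~\eqref{eq:H} give
  \begin{equation*}
    S<b\sqrt S+q^2+q\sqrt\theta\,(S/R+R).
  \end{equation*}
  If $S\geq R^2$, then each of $\sqrt S$, $q$ and $R$ is at most $S/R$,
  so the right side is at most $(b+q+2q\sqrt\theta)S/R=S$, a
  contradiction. Thus $S<R^2$, and Eq.~\eqref{eq:M} yields
  $M<2q\sqrt\theta R$. Substituting this and $H\leq TD^2$ into
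  Eq.~\eqref{eq:sum}, and using the convexity of $f$,
  \begin{align*}
    f(\bx_T)-f(x_*)\leq\frac{2S}{T(T+1)}
    &<\frac{TLD^2+2q^2+4q\sqrt\theta R}{T(T+1)}\\
    &=\frac{LD^2}{T+1}+\frac{2Q^2}{\mu T}\bigl(1+2\sqrt\theta+4\theta\bigr)
      +\frac{4\sqrt\theta\,\kappa DQ}{T\sqrt{T+1}} .
  \end{align*}
  As $1/\mu=\kappa/L$, this is at most
  $\bK(T)+\sqrt{2\theta}\,\tK(T)+\theta\hK(T)$.
\end{proof}

\appendix
\section*{Supporting lemma}
Only the symmetric case of the lemma of \citet{hoeffding63} is needed.
\begin{lem}
  \label{lem:hoeffding}
  If $\E Y=0$ and $|Y|\leq s$, then
  $\E e^{\lambda Y}\leq e^{\lambda^2s^2/2}$ for every real $\lambda$.
\end{lem}
\begin{proof}
  We may assume $s>0$. Convexity gives
  $e^{\lambda Y}\leq\cosh(\lambda s)+(Y/s)\sinh(\lambda s)$. Take
  expectations and use $\cosh z\leq e^{z^2/2}$.
\end{proof}

\end{document}
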